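\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newenvironment{proof}{\noindent{\bf Proof:}\quad}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\large\bf A short proof of adaptive synchronization\\ for irreducibly coupled QUAD systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A theorem of Liu and Chen states that identical systems satisfying the
QUAD condition, coupled through an irreducible matrix and a positive
definite inner matrix, are synchronized by a single adaptive coupling
strength, which tends to a finite limit. In this paper, a shorter proof
is given. The strength is nondecreasing, so it crosses the range where
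it is too weak at most once. Hence the synchronization error obeys a
stable scalar linear inequality with an integrable forcing term, and one
integration shows that it tends to zero. The proof needs no Lyapunov
function for the strength, no diagonalization, no distinction of cases,
and neither LaSalle's principle nor Barbalat's lemma. The same argument
covers their schemes for an unknown irreducible matrix, for time-varying
matrices with a common left eigenvector and a uniform spectral gap, and
for symmetric coupling through continuous, strongly increasing functions.
\end{abstract}

\section{Introduction}

A basic question about a network of identical dynamical systems is
whether its nodes eventually move together. A standard model is
\begin{equation}\label{model}
\dot x_i=f(x_i,t)+c\sum_{j\ne i}a_{ij}\Gamma(x_j-x_i),\qquad i=1,\dots,N,
\end{equation}
where $x_i\in\R^n$, the weights $a_{ij}\ge0$ describe the network,
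$\Gamma$ is symmetric positive definite, and $c$ is the coupling
strength. The network synchronizes if $x_i(t)-x_j(t)\to0$ for all $i,j$.
For a strongly connected network and $f$ of class QUAD, this happens
for every large constant $c$ (see Wu and Chua 1995, Wu 2005, Lu and
Chen 2006).

How large $c$ must be depends on $f$ and on the network. Liu and Chen
(2006) therefore let $c$ start at zero and grow at a rate given by the
disagreement between neighbors. Their main result, Theorem 1 of that
paper, is that under the same assumptions the network synchronizes and
$c(t)$ converges. They add a penalty $(c^*-c(t))^2/\alpha$ to a
quadratic error $W$, diagonalize a symmetrized coupling matrix to show
that the sum decreases when $c^*$ is large, and appeal to LaSalle's
invariance principle.

Later treatments of related adaptation rules keep this kind of Lyapunov
function (see Chen 2018, and Lu, Liu and Chen 2020). They deduce that the
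error is square integrable, after which a further argument is needed
to obtain convergence. A second route comes from high-gain adaptive
control (see Byrnes and Willems 1984, Ilchmann and Logemann 1992, and
Sun et al.\ 2021, who also treat networks). There one first excludes an
unbounded gain, because it would force exponential decay, and then
passes from a bounded gain to integrability and convergence of the error.

In this paper, convergence of the error is obtained directly, before
the strength is known to be bounded. We show that
\[
\dot W+W\le \mathrm{const}\cdot(c^*-c)_+\,\dot c ,
\qquad u_+=\max\{u,0\},
\]
for some constant $c^*$. The substitution $u=c(t)$ bounds the integral
of the right side by the area of a triangle, however $c$ evolves.
Thus $W\to0$.

The ingredients have the following sources. The error $W$ and the
formula for its derivative come from (Wu 2005, Lu and Chen 2006, Liu and
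Chen 2006). The sum-of-squares identity in Lemma 1 is standard.
Integration with respect to the gain is a classical device of adaptive
control (Nussbaum 1983, Willems and Byrnes 1984), where it serves to
bound the gain. Our contribution is to apply it to the positive part
alone, so that it replaces both the Lyapunov construction and the
concluding convergence theorem. Apart from basic existence and
continuation theory for differential equations, everything used is
proved below.

Section 2 contains the definitions and two lemmas. Section 3 proves the
main theorem and then treats the other three schemes. Section 4 gives
an exactly solvable example, and Section 5 concludes.

\section{Preliminaries}

Throughout, $N\ge2$, $X=(x_1^T,\dots,x_N^T)^T$, and $\|\cdot\|$ is the
Euclidean norm. The matrix $\Gamma$ is symmetric positive definite; it
need not be diagonal.

\begin{definition}
An $N\times N$ matrix $A=(a_{ij})$ is a coupling matrix if $a_{ij}\ge0$
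for $i\ne j$ and its row sums vanish. It is balanced if its column sums
vanish too. It is irreducible if the directed graph with edges
$\{(i,j):a_{ij}>0\}$ is strongly connected.
\end{definition}

Every matrix of the class {\bf A1} in (Liu and Chen 2006) is a coupling
matrix, and every matrix of the class {\bf A2} is a symmetric one.

\begin{definition}
Let $\Delta=\mathrm{diag}(\delta_1,\dots,\delta_n)$ and $\varpi>0$. A
continuous map $f:\R^n\times[0,\infty)\to\R^n$ belongs to
$QUAD(\Delta,\varpi)$ if, for all $x,y,t$,
\[
(x-y)^T[f(x,t)-f(y,t)]\le(x-y)^T(\Delta-\varpi I_n)(x-y).
\]
\end{definition}

We use only the following consequence, with
$L=\max\{0,\max_k\delta_k-\varpi\}$:
\begin{equation}\label{quad}
(x-y)^T[f(x,t)-f(y,t)]\le L\|x-y\|^2 .
\end{equation}

\begin{definition}
A system for $(X,c)$ synchronizes with finite strength if every maximal
solution with $c(0)=0$ is defined on $[0,\infty)$, satisfies
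$x_i(t)-x_j(t)\to0$ for all $i,j$, and has $c(t)$ nondecreasing with a
finite limit.
\end{definition}

\begin{remark}\rm
The adaptation rule involves the normalized left eigenvector of an
irreducible coupling matrix $A$: the unique $\xi$ with $\xi^TA=0$,
$\xi_i>0$ and $\sum_i\xi_i=1$. We recall the classical reason that it
exists. Since $A$ is singular, $v^TA=0$ for some real $v\ne0$. Put
$w_i=|v_i|$. The entries of $w^TA$ are nonnegative by the triangle
inequality and sum to zero, so $w^TA=0$. If $w_j=0$, then $w_i=0$
whenever $a_{ij}>0$, and irreducibility gives $w=0$. So no nonzero left
null vector has a zero entry, and the left null space is the line
spanned by $w$.
\end{remark}

Given such a vector $\xi$, write $\Xi=\mathrm{diag}(\xi_1,\dots,\xi_N)$
and measure the error by
\[
W=\frac14\sum_{i,j}\xi_i\xi_j\|x_i-x_j\|^2 .
\]
Synchronization means exactly that $W\to0$.

\begin{lemma}\label{compare}
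Let $B$ be an irreducible balanced coupling matrix and let $P$ be
symmetric positive definite. There are constants $\mu,M>0$ such that,
for all $X$,
\[
\mu W\le-\sum_{i,j}b_{ij}x_i^TPx_j\le MW .
\]
\end{lemma}
\begin{proof}
Because the row and column sums of $B$ vanish, the middle term equals
\[
\frac12\sum_{i\ne j}b_{ij}(x_i-x_j)^TP(x_i-x_j).
\]
Like $W$, it is zero when all $x_i$ coincide and, by irreducibility,
positive otherwise. Its ratio to $W$ is unchanged by scaling $X$ or by
adding one vector to every $x_i$. So the ratio takes all its values on
the compact set $\{x_1=0,\ \|X\|=1\}$, where it is continuous and positive.
\end{proof}

The next lemma concerns two scalar functions. It is the main step.

\begin{lemma}\label{scalar}
Let $W,c\ge0$ be locally absolutely continuous on $[0,\infty)$. Suppose
that, almost everywhere,
\[
\dot W\le(2L-\mu c)W,\qquad \dot c\ge mW,
\]
with constants $L\ge0$ and $\mu,m>0$. Then $W(t)\to0$ and
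$\int_0^\infty W\,dt<\infty$.
\end{lemma}
\begin{proof}
Put $b=2L+1$ and $h=(b-\mu c)_+\,\dot c/m\ge0$. Then
\begin{equation}\label{key}
\dot W+W\le(b-\mu c)W\le h,\qquad
\int_0^\infty h\,dt\le\frac1m\int_0^\infty(b-\mu u)_+\,du=:H<\infty,
\end{equation}
by the substitution $u=c(t)$. Integrating the first inequality gives
$\int_0^\infty W\,dt\le W(0)+H$. Multiplying it by $e^t$ before
integrating gives
\[
W(t)\le e^{-t}W(0)+\int_0^te^{s-t}h(s)\,ds
\le e^{-t}W(0)+e^{-t/2}H+\int_{t/2}^\infty h(s)\,ds ,
\]
and the right side tends to zero.
\end{proof}

\section{Main Results}

We apply Lemma \ref{scalar} to the four schemes of (Liu and Chen 2006).
The theorems are numbered as in that paper.

\subsection{Linearly coupled systems}

\subsubsection{Constant coupling matrix}

Put
\begin{equation}\label{yD}
y_i=\sum_ja_{ij}\Gamma x_j,\qquad
D=-\sum_i\xi_ix_i^Ty_i=-X^T(\Xi A\otimes\Gamma)X .
\end{equation}
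In this notation, the scheme of Liu and Chen is
\begin{equation}\label{scheme}
\dot x_i=f(x_i,t)+c(t)\,y_i,\qquad \dot c=\frac{\alpha}{2}D .
\end{equation}

\begin{theorem}[Liu and Chen]\label{main}
Let $A$ be an irreducible coupling matrix with normalized left
eigenvector $\xi$, let $f\in QUAD(\Delta,\varpi)$, and let $\alpha>0$.
Then (\ref{scheme}) synchronizes with finite strength.
\end{theorem}
\begin{proof}
The matrix $\Xi A$ is an irreducible balanced coupling matrix, so Lemma
\ref{compare} gives $\mu W\le D\le MW$. In particular, $c$ is
nondecreasing and nonnegative.

Solutions do not escape in finite time. Indeed, by (\ref{quad}) with
$y=0$, the function $Q=\sum_i\xi_i\|x_i\|^2$ satisfies
\[
\dot Q=2\sum_i\xi_ix_i^Tf(x_i,t)-2cD\le(2L+1)Q+\|f(0,t)\|^2 ,
\]
so $X$, and with it $\dot c$ and $c$, is bounded on bounded time intervals.

Since $\xi^TA=0$, we have $\sum_i\xi_iy_i=0$. Hence, by (\ref{quad}),
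\begin{equation}\label{Wdot}
\dot W\le2LW+\frac c2\sum_{i,j}\xi_i\xi_j(x_i-x_j)^T(y_i-y_j)=2LW-cD .
\end{equation}
Thus $\dot W\le(2L-\mu c)W$ and $\dot c\ge\frac{\alpha\mu}{2}W$. Lemma
\ref{scalar} gives $W\to0$ and
$c(t)\le\frac{\alpha M}{2}\int_0^\infty W\,ds<\infty$.
\end{proof}

\begin{remark}\rm
The invariance principle, in its usual form, requires an autonomous
system and a bounded trajectory. The hypotheses of Theorem \ref{main}
guarantee neither. The original proof can be completed without it: once
$V=W+(c^*-c)^2/\alpha$ is shown to satisfy $\dot V\le-\varepsilon W$ with
$\varepsilon>0$, one finds in turn that $c$ is bounded, that $V$ and $c$
converge, that $W$ converges, and that its limit is zero because $W$ is
integrable. This is the shortest complete form of the earlier argument
that we know. It still requires a penalty term fitted to the adaptation
rule, and the term has to be fitted again when the rule changes. Lemma
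\ref{scalar} replaces that construction and the chain of limits by the
single estimate (\ref{key}), and it asks of the rule only that
$\dot c\ge mW$.
\end{remark}

Liu and Chen call the limiting strength ``relatively small''. They do
not quantify this, and their proof concludes that the limit is finite,
as Theorem \ref{main} does. The next bound gives the phrase a precise
content. It is their Lyapunov computation with the constant made
explicit, and it is not needed for Theorems 1 and 2.

\begin{corollary}\label{bound}
In Theorem \ref{main}, let $\mu>0$ be any constant with $D\ge\mu W$ for
all $X$, and put $K=2L/\mu$. Then $c(t)\le K+\sqrt{K^2+\alpha W(0)}$ for
all $t$.
\end{corollary}
\begin{proof}
By (\ref{Wdot}), $\dot W\le(K-c)D=\frac2\alpha(K-c)\dot c$. Hence
\begin{equation}\label{energy}
\alpha W(t)+(c(t)-K)^2\le\alpha W(0)+K^2 ,
\end{equation}
and $W(t)\ge0$ gives the bound.
\end{proof}

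\subsubsection{Unknown constant coupling matrix}

When $A$ is not known, $D$ cannot be computed, and another measure of
disagreement must drive the strength. The original treatment introduces
a second Lyapunov function with two tuned constants. Here no new
argument is required.

\begin{theorem}
Under the assumptions of Theorem \ref{main}, let $\tilde A$ be any
symmetric irreducible coupling matrix. Then
\[
\dot x_i=f(x_i,t)+c(t)\,y_i,\qquad
\dot c=-\frac\alpha2X^T(\tilde A\otimes I_n)X
\]
synchronizes with finite strength.
\end{theorem}
\begin{proof}
By Lemma \ref{compare} with $B=\tilde A$ and $P=I_n$, the rate $\dot c$
lies between two positive multiples of $W$. The proof of Theorem
\ref{main} used no other property of the adaptation rule.
\end{proof}

\subsubsection{Time-varying coupling matrix}

Now let $A=A(t)$ in (\ref{yD}). Solutions are understood to be locally
absolutely continuous and to satisfy the equations almost everywhere.

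\begin{theorem}
Let $f\in QUAD(\Delta,\varpi)$ and $\alpha>0$. Let $A(t)$ be irreducible
coupling matrices, measurable and locally bounded in $t$, with a common
normalized left eigenvector $\xi$. Suppose that, for a constant
$\lambda<0$ and all $t$, every nonzero eigenvalue of
$\Xi A(t)+A(t)^T\Xi$ is at most $\lambda$. Then (\ref{scheme})
synchronizes with finite strength.
\end{theorem}
\begin{proof}
By Lemma \ref{compare} with $n=1$, the kernel of $\Xi A(t)+A(t)^T\Xi$
consists of the constant vectors. Let $z_i=x_i-\frac1N\sum_kx_k$, and let
$\gamma$ be the least eigenvalue of $\Gamma$. The eigenvalue assumption
and the inequality $\|x_i-x_j\|^2\le2\|z_i\|^2+2\|z_j\|^2$ give
\[
D\ge\frac{|\lambda|\gamma}{2}\sum_i\|z_i\|^2\ge\frac{|\lambda|\gamma}{2}W .
\]
With $\mu=|\lambda|\gamma/2$, the proof of Theorem \ref{main} yields
global existence, (\ref{Wdot}) and $W\to0$, since these steps do not use
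$M$. The proof of Corollary \ref{bound} does not use $M$ either, and it
bounds $c$.
\end{proof}

\subsection{Nonlinearly coupled systems}

Finally, suppose that the nodes exchange the values
$g(x)=(g_1(x^1),\dots,g_n(x^n))^T$ in place of their states.

\begin{theorem}
Let $A$ be a symmetric irreducible coupling matrix,
$f\in QUAD(\Delta,\varpi)$ and $\alpha>0$. Let each $g_k$ be continuous,
with $(g_k(u)-g_k(v))/(u-v)\ge\beta>0$ for $u\ne v$. Then
\[
\dot x_i=f(x_i,t)+c(t)\sum_ja_{ij}g(x_j),\qquad
\dot c=-\frac\alpha2\sum_{i,j}a_{ij}x_i^Tg(x_j)
\]
synchronizes with finite strength.
\end{theorem}
\begin{proof}
Here $\xi_i=1/N$. Redefine $y_i=\sum_ja_{ij}g(x_j)$ and keep
$D=-\sum_i\xi_ix_i^Ty_i$. The system then has the form (\ref{scheme})
with $N\alpha$ in place of $\alpha$, and again $\sum_i\xi_iy_i=0$. By
symmetry of $A$ and Lemma \ref{compare},
\[
D=\frac1{2N}\sum_{i\ne j}a_{ij}(x_i-x_j)^T[g(x_i)-g(x_j)]
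\ge\frac\beta{2N}\sum_{i\ne j}a_{ij}\|x_i-x_j\|^2\ge\mu W
\]
for some $\mu>0$. Global existence, (\ref{Wdot}) and $W\to0$ follow as
in Theorem \ref{main}, and $c$ is bounded as in Corollary \ref{bound}.
\end{proof}

\section{An Example}

Take $N=2$, $n=1$, $\Gamma=1$, $a_{12}=a_{21}=1$ and $f(x,t)=Lx$ with
$L>0$. For $e=x_1-x_2$, the scheme (\ref{scheme}) reads
\[
\dot e=(L-2c)e,\qquad \dot c=\frac\alpha4e^2 .
\]
Here $W=e^2/8$ and $D=e^2/2$, so we may take $\mu=4$ and $K=L/2$. A
constant strength $c$ synchronizes all solutions exactly when $c>K$.
Every step leading to (\ref{energy}) is now an equality. If $e(0)\ne0$,
letting $t\to\infty$ and using $c\ge0$ gives
\[
\lim_{t\to\infty}c(t)=K+\sqrt{K^2+\alpha W(0)}>2K .
\]
So the bound of Corollary \ref{bound} is attained. In particular, the
hypotheses of Theorem \ref{main} do not force the limit below the
critical constant strength, however small $\alpha$ is.

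Moreover, $x_1+x_2=e^{Lt}(x_1(0)+x_2(0))$. Thus the trajectories
covered by Theorem \ref{main} can be unbounded, as stated in Remark 2.

\section{Conclusions}

For QUAD nodes with irreducible coupling and a positive definite inner
matrix, the theorem of Liu and Chen reduces to two scalar inequalities,
$\dot W\le(2L-\mu c)W$ and $\dot c\ge mW$. Together they bound
$\dot W+W$ by a function which a change of variable shows to be
integrable. Synchronization follows at once, and convergence of the
strength follows from the integrability of $W$. Since the exact form of
the adaptation rule plays no part in this step, the same lemma gives
synchronization for the schemes of Theorems 2--4, under the assumptions
stated there.

\bigskip
\noindent{\large\bf References}

\begin{description}

\item Byrnes, C. I. and Willems, J. C. [1984] ``Adaptive stabilization
of multivariable linear systems,'' Proc. 23rd IEEE Conf. on Decision and
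Control, Las Vegas, pp. 1574--1577.

\item Chen, T. P. [2018] ``Synchronization, consensus of complex
networks and Lyapunov function approach,'' arXiv:1806.08892.

\item Ilchmann, A. and Logemann, H. [1992] ``High-gain adaptive
stabilization of multivariable linear systems -- revisited,'' Systems
Control Lett. 18, pp. 355--364.

\item Liu, X. W. and Chen, T. P. [2006] ``Network synchronization with
an adaptive coupling strength,'' arXiv:math/0610580.

\item Lu, W. L. and Chen, T. P. [2006] ``New approach to synchronization
analysis of linearly coupled ordinary differential systems,'' Physica D
213, pp. 214--230.

\item Lu, W. L., Liu, X. W. and Chen, T. P. [2020] ``Adaptive algorithms
for synchronization, consensus of multi-agents and anti-synchronization
of direct complex networks,'' arXiv:2007.14635.

\item Nussbaum, R. D. [1983] ``Some remarks on a conjecture in parameter
adaptive control,'' Systems Control Lett. 3, pp. 243--246.

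\item Sun, Z., Rantzer, A., Li, Z. and Robertsson, A. [2021]
``Distributed adaptive stabilization,'' arXiv:2105.14004.

\item Willems, J. C. and Byrnes, C. I. [1984] ``Global adaptive
stabilization in the absence of information on the sign of the high
frequency gain,'' Lecture Notes in Control and Information Sciences 62,
Springer, pp. 49--57.

\item Wu, C. W. [2005] ``Synchronization in networks of nonlinear
dynamical systems coupled via a directed graph,'' Nonlinearity 18,
pp. 1057--1064.

\item Wu, C. W. and Chua, L. O. [1995] ``Synchronization in an array of
linearly coupled dynamical systems,'' IEEE Trans. Circuits Syst.-I
42(8), pp. 430--447.

\end{description}

\end{document}
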